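# CeRuDA: Certifying Wasserstein Domain Adaptation Bounds below the Empirical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FRuDA framework of Gan et al. chooses an adaptation partner using a theorem that bounds the target cross-entropy error by the source error and the Wasserstein distance between the domains. That distance must be obtained from data. With $n$ samples per domain in dimension $d\ge3$, the standard finite-sample bounds add a remainder of order $n^{-1/d}$. We show that an arbitrarily small factor $1+\eta$ on the bound reduces the remainder to $(n\log n)^{-1/d}$, for every pair of domains and without smoothness assumptions. The result also covers the sharpest population form of the theorem, which weights the source error by $\lambda\ge1$ and uses a relaxed Wasserstein distance. With $n_1$ source and $n_2$ target samples, the remainder is then $(m\log m)^{-1/d}$, where $m=\min(n_1/\lambda,n_2)$. We prove that this order is optimal. For $\lambda=1$ and equal sample sizes, we also determine the optimal remainder, up to constants, as a function of the unknown distance.

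## 1 Introduction

Unsupervised domain adaptation (uDA) reuses a trained model on a domain that has no labels. When several trained domains are available, the new domain must pick one as its *collaborator*. Gan et al. [1] base this choice on their Theorem 1. It states that, for domains $D_1,D_2$ with a common labeling function and $\theta$-Lipschitz hypotheses $h,h'$,

$$\varepsilon_{\mathrm{CE},D_2}(h,h')\le\theta_{\mathrm{CE}}\big(\varepsilon_{L_1,D_1}(h,h')+2\theta\,W_1(D_1,D_2)\big).\tag{1}$$

Consider a phone that holds $n$ recordings and wants to use (1). It does not know $W_1(D_1,D_2)$. The distance between the two empirical measures can be of order $n^{-1/d}$ even when $D_1=D_2$. Sampling error can therefore dominate the bound for exactly those collaborators that are worth choosing.

**Setup and Challenges.** We want a number, computed from unlabeled samples, that can safely replace $W_1$ in (1) for all hypotheses at once. We call it a *certificate*. There are three obstacles to a remainder below $n^{-1/d}$.

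- The domains themselves cannot be learned to this accuracy in $W_1$.
- Optimal transport couples the whole input space, so bias corrections designed for sums over histogram cells do not apply directly.
- Replacing the metric by a tree gives such a sum, but can lose a logarithmic factor in the leading term.

**Contributions.** We give a procedure, CeRuDA (Certified Relaxed uDA), with the following guarantees.

1. It certifies (1), and its optimal relaxed form, within a factor $1+\eta$ and with remainder $(m\log m)^{-1/d}$ (Theorem 1).
2. It adapts to the unknown distance between the domains. The remainder falls to $n^{-3/(2d)}$ as they approach each other (Theorem 2).
3. Both remainders are optimal up to constants, even if $1+\eta$ is replaced by any larger constant (Theorem 3).

Section 2 defines certificates and §3 reviews earlier work. Section 4 gives the upper bounds and the construction, and §5 gives the lower bounds. All proofs are in the Appendix.

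## 2 Preliminaries and Design Goals

### 2.1 Primer on Wasserstein Adaptation Bounds

**Notations.** The input space is a known compact set $\mathcal X\subset[0,1]^{d_0}$. It carries a norm $|\cdot|$, scaled so that $|x|\le\|x\|_\infty$. We assume that, for some real $d\ge3$, every axis-parallel grid of side $t\le1$ has at most $C_{\mathcal X}t^{-d}$ cells meeting $\mathcal X$. The basic example is $[0,1]^d$.

The input distributions of $D_1,D_2$ are $P,Q$, and $Pg=\int g\,dP$. A hypothesis maps inputs to scores for at least two classes, and scores are measured in $\ell_1$. Let $\ell(z,y)=-\log\operatorname{softmax}_y(z)$. For a measurable labeling function $l$, the errors used in [1] are

$$\varepsilon_{L_1,D_1}(h,h')=P\|h-h'\|_1,\qquad \varepsilon_{\mathrm{CE},D_2}(h,h')=Q\,|\ell(h,l)-\ell(h',l)|.$$

For this norm $\theta_{\mathrm{CE}}=1$, so we omit it.

Let $\mathcal G$ be the set of nonnegative 1-Lipschitz functions on $\mathcal X$. For $\lambda\ge1$, the relaxed Wasserstein distance [6], [7] is

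$$W^{(\lambda)}=\min\{W_1(R,Q):R\text{ a probability measure},\ R\le\lambda P\}.$$

It is nonincreasing in $\lambda$, equals $W_1(P,Q)$ at $\lambda=1$, and vanishes if $Q\le\lambda P$. The following proposition is essentially known [7].

**Proposition 1.** *We have $W^{(\lambda)}=\sup_{g\in\mathcal G}(Qg-\lambda Pg)$. The inequality*

$$\varepsilon_{\mathrm{CE},D_2}(h,h')\le\lambda\,\varepsilon_{L_1,D_1}(h,h')+2\theta u$$

*holds for all $l$, all $\theta>0$ and all $\theta$-Lipschitz $h,h'$ if and only if $u\ge W^{(\lambda)}$.*

Thus (1) is the case $\lambda=1$ of a family that cannot be improved at the population level. The question is how closely data can approach that family.

### 2.2 Design Requirements for a Certificate

We observe independent samples of sizes $n_1$ from $P$ and $n_2$ from $Q$. Statistics may be randomized.

**Validity.** A statistic $U$ is a *$\lambda$-certificate with confidence $1-\delta$* if $\Pr(U\ge W^{(\lambda)})\ge1-\delta$ for every $(P,Q)$. By Proposition 1, this is exactly what makes the adaptation bound hold for all hypotheses, including those trained on the same samples.

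**Tightness.** The certificate should exceed its population counterpart by a small relative error and by as small an additive remainder as possible.

## 3 Related Work

**Related work on adaptation bounds.** Inequality (1) builds on Shen et al. [2] and Redko et al. [3]. Their finite-sample versions use the empirical distance, whose worst-case error has order $n^{-1/d}$ [4]. Chen and Xia [5] recently proposed a debiased estimator, with a concentration bound that applies beyond an unspecified sample size. The relaxed distance is due to Wu et al. [6]. Dhouib and Maghsudi [7] connected it to nonnegative Lipschitz losses.

**Related work on estimating distances.** Niles-Weed and Rigollet [8] proved a lower bound of order $(n\log n)^{-1/d}$ for estimating $W_1$; see also Liang [9]. Kato and Wang [10] obtain rates for separated distributions up to logarithmic factors, using the empirical estimator. For the $\ell_1$ distance on a finite alphabet, a gain from $n$ to $n\log n$ is known [13], [14]. We know of no earlier upper bound with that gain for transport certificates between arbitrary distributions.

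**Related work on testing.** Do Ba et al. [11] reduce Wasserstein closeness testing to $\ell_1$ testing on grids. Canonne et al. [12] determine the cost of tolerant $\ell_1$ testing up to a logarithm. Together these works suggest the powers of $n$ and $w$ in Theorem 2. That theorem adds the exact order, the leading factor $1+\eta$, and adaptation to the unknown distance.

**Sources of the techniques.** We use deconvolution kernels [15], Fourier approximation of nonsmooth functionals in Gaussian noise [16], averaging over shifted windows [17], and randomly shifted grids [18]. The lower bounds use Chebyshev moment matching [19] and masking by heavy elements [20]. From [8] we take the idea of controlling $W_1$ through first and second moments together.

| Bound | Source factor | Distance term | Uses samples only |
|---|---|---|---|
| Gan et al. [1] | $1$ | $W_1$ | no |
| Relaxed form, after [6], [7] | $\lambda$ | $W^{(\lambda)}$ | no |
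| Empirical distance [2]–[4] | $1$ | $W_1+Cn^{-1/d}$ | yes |
| Theorem 1 | $(1+\eta)\lambda$ | $(1+\eta)W^{(\lambda)}+C(m\log m)^{-1/d}$ | yes |
| Theorem 2 | $1+\eta$ | $(1+\eta)W_1+C\rho_n(W_1)$ | yes |

*Table 1. Versions of the adaptation bound. The rate $\rho_n$ is defined in (3).*

## 4 CeRuDA: Certified Relaxed Domain Adaptation

### 4.1 Certified Collaborator Selection

#### 4.1.1 Problem Formulation

Fix $\eta\in(0,1]$ and $\lambda\ge1$. We seek a $(1+\eta)\lambda$-certificate that competes with $W^{(\lambda)}$. Write

$$m=\min(n_1/\lambda,\ n_2),\qquad r(m)=(m\log m)^{-1/d}.$$

#### 4.1.2 Solution

**Theorem 1.** *Let $\alpha>0$ and $m\ge2$. There is a statistic $U$ such that, for every $(P,Q)$, with probability at least $1-m^{-\alpha}$,*

$$W^{((1+\eta)\lambda)}\ \le\ U\ \le\ (1+\eta)W^{(\lambda)}+C\,r(m).$$

*On this event, for all $l$, all $\theta$ and all $\theta$-Lipschitz $h,h'$,*

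$$\varepsilon_{\mathrm{CE},D_2}(h,h')\le(1+\eta)\lambda\,\varepsilon_{L_1,D_1}(h,h')+2\theta U.\tag{2}$$

*The constant $C$ depends only on $\eta,\alpha,d,d_0,C_{\mathcal X}$ and the norm.*

Taking $\lambda=1$, letting the samples grow, and then letting $\eta\to0$ recovers (1). For finite samples, a remainder $s$ requires $m$ of order $s^{-d}/\log(1/s)$. This is a vanishing fraction of the sample size needed to learn a distribution on $[0,1]^d$ to accuracy $s$.

Close domains allow a smaller remainder. Put $s_0=n^{-3/(2d)}$, $w_0=ns_0^{d+1}$, and

$$\rho_n(w)=\min\left\{r(n),\ \ s_0+\left(\frac{w}{n\log(e+w/w_0)}\right)^{1/(d+1)}\right\}.\tag{3}$$

**Theorem 2.** *Let $n_1=n_2=n\ge2$ and $\delta\in(0,1)$. There is a statistic $U$ such that, for every $(P,Q)$ and with $w=W_1(P,Q)$,*

$$W^{(1+\eta)}\ \le\ U\ \le\ (1+\eta)w+C\rho_n(w)$$

*with probability at least $1-\delta$. On this event (2) holds with $\lambda=1$. The statistic does not use $w$, and $C$ depends only on $\eta,\delta,d,d_0,C_{\mathcal X}$ and the norm.*

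If $w\le n^{-a}$ for a fixed $a>1/d$, this remainder is smaller than $n^{-1/d}$ by a power of $n$.

**Selecting the collaborator.** Suppose candidate $k$ has a model $h^k$ with known in-domain error $\varepsilon_k$ against a reference $h'$, both being $\theta_k$-Lipschitz. Consider a list of pairs $(k,\lambda)$ with effective sample sizes $m_{k,\lambda}\ge m$, and suppose the list has at most $m$ entries. Compute $U_{k,\lambda}$ from Theorem 1 with $\alpha=2$, and minimize $(1+\eta)\lambda\varepsilon_k+2\theta_kU_{k,\lambda}$.

By a union bound, with probability at least $1-1/m$ the selected model $h^{\hat k}$ satisfies

$$\varepsilon_{\mathrm{CE},D_2}(h^{\hat k},h')\le\min_{k,\lambda}\Big\{(1+\eta)\big(\lambda\varepsilon_k+2\theta_kW_k^{(\lambda)}\big)+C\theta_k\,r(m_{k,\lambda})\Big\},$$

where $W_k^{(\lambda)}$ is the relaxed distance from candidate $k$ to the target.

### 4.2 Computing the Certificate

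#### 4.2.1 Local transport problems

The main idea is to cut a loss function into bands according to its value. Where the loss is large, a short displacement changes it by a small fraction, and the factor $1+\eta$ pays for that change. Each band therefore involves only a bounded ratio of distances, and can be handled in windows containing a bounded number of cells.

Fix a power of two $\gamma\le1/8$ with $(1+\gamma)^2(1+12\gamma)\le1+\eta$. Fix an integer $J\ge(2+\log_2(1/\gamma))/\gamma$, and put $B=2^J/\gamma$. For $i,j\in\mathbb Z^{d_0}$ let

$$c(i,j)=\min\{B,\ (|i-j|-2)_+\}.$$

A *window* $I$ is any lattice translate of a fixed cube in $\mathbb Z^{d_0}$. Let $I^+$ be the set of $i$ with $c(i,j)<B$ for some $j\in I$. We take the cube large enough that $|I^+|\le(1+\gamma)|I|$.

For $\beta\in[0,B]^I$ put $\beta^c_i=\max_{j\in I}(\beta_j-c(i,j))_+$. This vanishes outside $I^+$. For nonnegative vectors $a,b$ define

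$$F_I(a,b)=\max_{\beta\in[0,B]^I}\Big(\sum_{j\in I}\beta_jb_j-\sum_{i\in I^+}\beta_i^ca_i\Big).$$

This function is nonnegative, positively homogeneous, and nonincreasing in $a$.

Throughout, sums over $t$ run over $\{1,\frac12,\frac14,\dots\}$. Given a shift $\zeta$, let $p^t,q^t$ be the masses of $P,Q$ on the cells $\zeta+t(i+[0,1)^{d_0})$. Set

$$A_t(\lambda)=\frac t{|I|}\sum_IF_I(\lambda p^t,q^t).$$

Lemma 1 shows that $J^{-1}\sum_tA_t(\lambda)$ is a population certificate with small relative loss.

#### 4.2.2 From counts to Gaussian observations

Let $N\sim\operatorname{Poisson}(a)$. Given $N$, draw $Z\ge0$ with $Z^2\sim\chi^2_{1+2N}$. The classical Poisson mixture formula for the noncentral chi-square law gives

$$Z\overset{d}{=}|\sqrt{2a}+\xi|,\qquad\xi\sim\mathcal N(0,1).\tag{4}$$

We call $Z$ the *lift* of $N$. The identity is exact even when $a$ is tiny.

Fix an even Schwartz probability density $K$ with $K(0)>0$ and Fourier transform supported in $[-1,1]$. For example, normalize the squared Fourier transform of an even nonnegative bump on $[-\frac12,\frac12]$. For $L\ge1$ let $K_L(v)=\sqrt L\,K(\sqrt Lv)$. Let $\tilde K_L$ be the function with Fourier transform $\hat K(\omega/\sqrt L)e^{\omega^2/2}$. In several dimensions we use products of these kernels.

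Convolution with $\tilde K_L$ replaces, in expectation, the unit noise in (4) by noise of size $L^{-1/2}$. The price is a factor $e^{CL}$ in variance.

### 4.3 The End-to-End View of CeRuDA

At each scale $t\ge r(m)$, the two domains count their samples in the cells and lift the counts. Each window function is convolved with $\tilde K_L$ and evaluated at the lifted counts. Here $L$ is a small multiple of $\log m$, which is affordable because windows have bounded size. Summing the estimates and adding a margin of order $r(m)$ gives Theorem 1. Theorem 2 combines this with a second statistic whose mean is zero when the domains agree.

## 5 Evaluation

We evaluate CeRuDA against the best possible certificate.

### 5.1 Optimality of the Remainders

**Theorem 3.** *Let $\mathcal X=[0,1]^d$, $d\ge3$, and $\Lambda\ge1$. There are $c>0$ and $m_0$, depending only on $d$, $\Lambda$ and the norm, with the following properties.*

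*(a) Let $\lambda\ge1$ and $m=\min(n_1/\lambda,n_2)\ge m_0$. For every $\Lambda\lambda$-certificate $U$ with confidence $0.9$, some $(P,Q)$ satisfies*

$$\Pr\big(U\ge\Lambda W^{(\lambda)}+c\,r(m)\big)\ge\tfrac12 .$$

*(b) Let $n_1=n_2=n\ge m_0$, $w\ge0$ and $\lambda\ge1$. For every $\lambda$-certificate $U$ with confidence $0.9$, some $(P,Q)$ with $W_1(P,Q)\le w$ satisfies*

$$\Pr\big(U\ge\Lambda W_1(P,Q)+c\,\rho_n(w)\big)\ge\tfrac12 .$$

### 5.2 Analysis and Discussion

**Relaxation alone is insufficient.** Let $P=Q$ be uniform on $[0,1]^d$. For every $\lambda$, the empirical relaxed distance is at least the average distance from a target point to the source sample. By a volume bound, its expectation is at least $cn_1^{-1/d}$. The gain therefore requires a different estimator.

**Limitations and Future Work.** The constants grow as $\eta$ decreases and as $d_0$ increases. We do not claim the same remainders at $\eta=0$, or for purely additive estimation of $W_1$. When the population bound is much larger than $\theta n^{-1/d}$, the empirical bound can be the smaller one, and the minimum of the two is valid by a union bound. CeRuDA exchanges cell counts, and we make no privacy claim for it.

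## 6 Conclusion

The adaptation bound of Gan et al., and its optimal relaxed form, can be certified within any fixed relative error from fewer samples than are needed to learn the domains. The optimal worst-case remainder is $(m\log m)^{-1/d}$. For $\lambda=1$, equal sample sizes and domains at distance at most $w$, it is $\rho_n(w)$.

## Appendix: Proofs and Analysis

Constants $c,C>0$ may change from line to line. They depend only on the parameters allowed in the theorem being proved.

### A.1 The Population Bound

**Proof of Proposition 1.** If $R\le\lambda P$ and $g\in\mathcal G$, then $Qg-\lambda Pg\le Qg-Rg\le W_1(R,Q)$.

Conversely, the admissible $R$ form a weakly compact convex set. Kantorovich duality and Sion's minimax theorem give $W^{(\lambda)}=\sup_f(Qf-\max_RRf)$, where $f$ ranges over 1-Lipschitz functions. Placing $R$ on the largest values of $f$ gives $\max_RRf=z+\lambda P(f-z)_+$ for a suitable quantile $z$. With $g=(f-z)_+\in\mathcal G$, we get $Qf-\max_RRf\le Qg-\lambda Pg$. This proves the formula.

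The gradient of $\ell(\cdot,y)$ has sup norm at most 1. Hence $\varepsilon_{\mathrm{CE},D_2}(h,h')\le Q\|h-h'\|_1$ for every $l$. Since $\|h-h'\|_1/(2\theta)\in\mathcal G$, every $u\ge W^{(\lambda)}$ is valid.

For necessity, let $g\in\mathcal G$ and $l\equiv1$. Take $h=(-M-\theta g)\mathbf e_1$ and $h'=(-M+\theta g)\mathbf e_1$. The source error is $2\theta Pg$, and the target error tends to $2\theta Qg$ as $M\to\infty$. Hence $u\ge Qg-\lambda Pg$. ∎

### A.2 Reduction to Windows

**Lemma 1.** *For every shift and every $\lambda\ge1$:*

1. *$0\le A_t(\lambda)\le Bt\sum_j(q_j^t-\lambda p_j^t)_+\le Bt$.*
2. *$A_t(\lambda)\le W^{(\lambda)}$ and $J^{-1}\sum_tA_t(\lambda)\le(1+\gamma)W^{(\lambda)}$.*
3. *$W^{((1+\gamma)(1+12\gamma)\lambda)}\le J^{-1}\sum_tA_t(\lambda)$.*

**Proof.** Each cell belongs to exactly $|I|$ windows and to $|I^+|$ enlarged windows. Part 1 follows because $\beta_j^c\ge\beta_j$ on $I$.

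If $x,y$ lie in cells $i,j$ of side $t$, then

$$\big|\,|x-y|-t|i-j|\,\big|\le t.\tag{5}$$

*Part 2.* Let $\pi$ couple some $R\le\lambda P$ with $Q$ at cost $W^{(\lambda)}$. For all $i,j$ we have $\beta_j\mathbf 1_{j\in I}-\beta_i^c\le c(i,j)\mathbf 1_{j\in I}$. Integrate against $\pi$, use $\beta^c\ge0$ and $R\le\lambda P$, and sum over windows. With (5), this gives

$$A_t(\lambda)\le\int\min\{Bt,\ (|x-y|-t)_+\}\,d\pi\le W^{(\lambda)}.$$

Fix $z=|x-y|>0$ and sum the integrand over $t$. Scales with $Bt<z$ contribute at most $2z$ in total. There are at most $\log_2B$ scales in $[z/B,z)$, each contributing at most $z$. Larger scales contribute nothing. Finally, $2+\log_2B\le(1+\gamma)J$.

*Part 3.* In the supremum of Proposition 1 it suffices to take $\min g=0$, so that $g\le1$. For $T=t/\gamma$ put

$$g_t=\min\{(g-T)_+,\ (2^J-1)T\}\in[0,Bt].$$

Thus $g_t(x)$ is the length of $[0,g(x)]\cap[T,2^JT)$. Each point of $(0,1]$ lies in exactly $J$ of the intervals $[T,2^JT)$, so $\sum_tg_t=Jg$.

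In every window, let $t\beta_j$ be the supremum of $g_t$ over the part of cell $j$ in $\mathcal X$, or zero if that part is empty. Let $x\in\mathcal X$ lie in cell $i$. The term $\beta_j-c(i,j)$ can be positive only if $\beta_j>0$ and $c(i,j)<B$. Hence (5) gives

$$t\beta_i^c\le\sup_{y:\,g_t(y)>0}\big(g_t(y)-|x-y|+3t\big)_+,$$

where an empty supremum is zero.

Since $g_t$ is 1-Lipschitz, the right side is at most $g_t(x)+3t$. It is also at most $(g(x)-T+3t)_+$, because $g_t(y)\le g(y)-T$ for the points $y$ involved. As $3t\le T/2$, it vanishes unless $g(x)\ge T/2$. Therefore

$$t\beta_i^c\le g_t(x)+3t\,\mathbf 1\{t\le2\gamma g(x)\}.$$

Summing over windows yields

$$A_t(\lambda)\ge Qg_t-(1+\gamma)\lambda\,P\big(g_t+3t\,\mathbf 1\{t\le2\gamma g\}\big).$$

Sum over $t$ and use $\sum_t3t\,\mathbf 1\{t\le2\gamma g\}\le12\gamma g$. Dividing by $J$ and taking the supremum over $g$ proves part 3. ∎

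From now on write $A'_t=A_t((1+\gamma)\lambda)$. Since $A_t'\le A_t(\lambda)$, Lemma 1 gives

$$W^{((1+\eta)\lambda)}\le J^{-1}\sum_tA'_t\le(1+\gamma)W^{(\lambda)}.\tag{6}$$

### A.3 Proof of Theorem 1

We may assume that $m$ is large, since $U=1$ is always valid. We also assume that the sample sizes are Poisson with means $\lambda m$ and $m$. To remove this assumption, run the construction with $m/4$ in place of $m$. The given samples then supply even two independent Poisson samples per domain, except with probability $Ce^{-cm}$. The rates change only by constants.

At each scale the cell counts are now independent Poisson variables, with means $a=m\lambda p^t$ and $b=mq^t$.

We first record the properties of $\tilde K_L$. It is real and even, its integral is 1, and its convolution with the standard Gaussian density is $K_L$. Its Fourier transform is supported in $[-\sqrt L,\sqrt L]$, and its derivatives up to order four are bounded there by $CL^2e^{L/2}$. Fourier inversion gives $(1+v^4)|\tilde K_L(v)|\le Ce^L$, so

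$$\int(1+v^2)|\tilde K_L(v)|\,dv\le Ce^L.\tag{7}$$

Suppose $f$ has at most quadratic growth and is even in each coordinate. Then $f*\tilde K_L$ is also even in each coordinate. Let $Z$ be the lifts of independent counts with means $u_i^2/2$. By (4),

$$(f*\tilde K_L)(Z)\overset d=(f*\tilde K_L)(u+\xi),\qquad\mathbb E(f*\tilde K_L)(Z)=(f*K_L)(u),\tag{8}$$

where $\xi$ is a standard Gaussian vector.

**Lemma 2.** *Let $L\ge1$ and $e_t=t^{1-d}/(mL)$. There is a statistic $\hat A_t$ with*

$$-Ce_t\le\mathbb E\hat A_t-A'_t\le C\Big(\sqrt{W^{(\lambda)}e_t}+e_t\Big),\qquad \operatorname{sd}(\hat A_t)\le e^{CL}\Big(\frac t{\sqrt m}+\frac{t^{1-d/2}}m\Big).$$

**Proof.** Fix a window. Write its boundedly many means as $(a,b)=(u_i^2/2)_i$. Define $f(u)=F_I((1+\gamma)a,b)$, which is even in each coordinate, and put $F_0=F_I(a,b)$. We claim that

$$|f(u+v)-f(u)|\le C\big(\sqrt{F_0}\,\|v\|_2+\|v\|_2^2\big).\tag{9}$$

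For $\beta\in[0,B]^I$ put

$$\phi_\beta(u)=\langle\beta,b\rangle-(1+\gamma)\langle\beta^c,a\rangle,\qquad M_\beta=\langle\beta,b\rangle+(1+\gamma)\langle\beta^c,a\rangle.$$

All coefficients are bounded. Expanding the squares and applying Cauchy–Schwarz gives

$$|\phi_\beta(u+v)-\phi_\beta(u)|\le C\big(\sqrt{M_\beta}\,\|v\|_2+\|v\|_2^2\big).\tag{10}$$

By the definition of $F_0$,

$$\gamma\langle\beta^c,a\rangle\le F_0-\phi_\beta(u),\qquad\langle\beta,b\rangle\le F_0+\langle\beta^c,a\rangle.$$

Hence $M_\beta\le C(F_0+(-\phi_\beta(u))_+)$.

If $\beta$ is a maximizer at $u$ or at $u+v$, then $\phi_\beta$ is nonnegative at that point. By (10),

$$M_\beta\le C\big(F_0+\sqrt{M_\beta}\,\|v\|_2+\|v\|_2^2\big),$$

and so $M_\beta\le C(F_0+\|v\|_2^2)$. Applying (10) to the two maximizers proves (9).

Let $\hat f_I=(f*\tilde K_L)(Z)$. By (8), its mean is $\mathbb Ef(u+V)$, where $V$ has independent centered coordinates of variance $O(1/L)$. By (9), its bias is at most $C(\sqrt{F_0/L}+1/L)$. In the other direction, a maximizer $\beta$ at $u$ gives

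$$\mathbb Ef(u+V)\ge\mathbb E\phi_\beta(u+V)\ge f(u)-C/L.$$

Also, $\hat f_I-f(u)$ has the law of $\int[f(u+\xi-v)-f(u)]\tilde K_L(v)\,dv$. So (7) and (9) give $\operatorname{Var}\hat f_I\le e^{CL}(F_0+1)$.

Set $\hat A_t=\frac t{m|I|}\sum_I\hat f_I$, summing over the at most $Ct^{-d}$ windows that contain a cell meeting $\mathcal X$. The other windows contribute zero to $A_t'$. By homogeneity, $\sum_IF_0=m|I|A_t(\lambda)/t$. Cauchy–Schwarz and $A_t(\lambda)\le W^{(\lambda)}$ now give the bias bounds.

Each $\hat f_I$ is independent of all but boundedly many of the others. Together with $A_t(\lambda)\le Bt$, this gives

$$\operatorname{Var}\hat A_t\le e^{CL}(t/m)^2(m+t^{-d}).\qquad∎$$

**Proof of Theorem 1.** Put $r=r(m)$ and $L=1+c_0\log m$. Choose $c_0>0$ so small that the factor $e^{CL}$ in Lemma 2 is $O(m^{0.04})$. For $t\ge r$ we have $t^{-d/2}\le\sqrt{m\log m}$. Thus

$$\sum_{t\ge r}\operatorname{sd}(\hat A_t)\le Cm^{-0.45},\qquad\sum_{t\ge r}e_t\le Cr,\qquad\sum_{t\ge r}\sqrt{e_t}\le C\sqrt r.$$

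Since $d\ge3$, we have $r\ge cm^{-0.35}$. By Chebyshev's inequality, $\sum_{t\ge r}\hat A_t$ is within $r$ of its mean except with probability $Cm^{-0.2}$. Lemma 1 also gives $\sum_{t<r}A'_t\le2Br$.

Define $U=J^{-1}\sum_{t\ge r}\hat A_t+C_1r$, with $C_1$ sufficiently large. On the event above,

$$0\le U-J^{-1}\sum_tA'_t\le C\Big(\sqrt{W^{(\lambda)}r}+r\Big)\le\gamma W^{(\lambda)}+Cr.$$

With (6) and $2\gamma\le\eta$, this proves both bounds on $U$.

To raise the confidence, split the samples into a fixed odd number $k>10\alpha$ of parts and take the median of the resulting certificates. The failure probability is at most $C_km^{-k/10}$, which is below $m^{-\alpha}$ for large $m$. Proposition 1 then gives (2). ∎

### A.4 Proof of Theorem 2

Now $\lambda=1$ and $m=n$, and we use two independent Poisson samples from each domain. Put

$$\Delta_t=t\|p^t-q^t\|_1,\qquad\omega_t=e_t+\sqrt{te_t}.$$

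**Lemma 3.** *For each $L\ge1$ there is a statistic $\hat H_t$, with mean $H_t$, such that*

$$0\le H_t\le\Delta_t\le C\big(H_t+\sqrt{H_t\omega_t}\big),\qquad\operatorname{sd}(\hat H_t)\le e^{CL}t/\sqrt n.$$

**Proof.** Consider a cell with scalar means $a,b$. Put $y=\sqrt a-\sqrt b$ and $z=\sqrt a+\sqrt b$. Then $a-b=yz$ and $|y|\le z$.

Let $G=\operatorname{sign}*K_L$ and $\tilde G=\operatorname{sign}*\tilde K_L$. Both are odd. Since $K$ is continuous and $K(0)>0$,

$$c\min(1,\sqrt Lx)\le G(x)\le1\qquad(x\ge0).$$

From the lifts $Z,Z'$ of the first pair of counts, form

$$S=\tilde G\Big(\frac{Z-Z'}{\sqrt2}\Big)\,\tilde G\Big(\frac{Z+Z'}{\sqrt2}\Big).$$

This expression is even in each of $Z,Z'$. By (4), it has the law of $\tilde G(y+\xi)\tilde G(z+\xi')$, with independent standard Gaussians $\xi,\xi'$.

Let $N,N'$ be the second pair of counts. Then $(N-N')S$ has mean

$$\Phi=yz\,G(y)G(z)\in[0,|a-b|].$$

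If $\sqrt L|y|\ge1$, then $\Phi\ge c|a-b|$. If $0<\sqrt L|y|<1$, then $\Phi\ge c(a-b)^2\min(\sqrt L/z,L)$. In every case,

$$|a-b|\le C\Big(\Phi+\sqrt{\Phi\,(1/L+z/\sqrt L)}\Big).\tag{11}$$

For the variance, (7) gives $|\tilde G|\le Ce^L$. The inequality $|x|\,|\operatorname{sign}(x+v)-\operatorname{sign}x|\le2|v|$, together with (7), gives

$$|x|\,|\tilde G(x+\xi)-\operatorname{sign}x|\le Ce^L(1+|\xi|).$$

Apply this at $x=y$ and $x=z$, and use $|y|\le z$. We obtain $y^2\operatorname{Var}S\le e^{CL}$. Since $z^2\le2(a+b)$,

$$\operatorname{Var}\big((N-N')S\big)=(a+b)\,\mathbb ES^2+y^2z^2\operatorname{Var}S\le e^{CL}(a+b).$$

Let $\hat H_t$ be $t/n$ times the sum of these independent statistics over the cells meeting $\mathcal X$. The variance bound follows from $\sum(a+b)=2n$. Finally, sum (11) using Cauchy–Schwarz and $\sum z\le C\sqrt{nt^{-d}}$. ∎

**An equivalent form of the rate.** Assume $n$ is large, so that $s_0<r(n)$. Define

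$$\bar s=\min\{x\ge s_0:\ nx^{d+1}\log(ex/s_0)\ge w\},\qquad s=\min(\bar s,r(n)).\tag{12}$$

With $y=x/s_0$, the condition reads $y^{d+1}\log(ey)\ge w/w_0$. The least $y\ge1$ with $y^{d+1}\log(ey)\ge z$ has order $1+(z/\log(e+z))^{1/(d+1)}$. Hence $s\asymp\rho_n(w)$.

**Construction.** Draw the shift $\zeta$ uniformly from $[0,1)^{d_0}$. Two points $x,y$ fall in different cells of side $t$ with probability at most $\|x-y\|_1/t$. Applying this to an optimal coupling gives

$$\mathbb E_\zeta\Delta_t\le Cw.\tag{13}$$

For real $t\in[s_0,1]$ put

$$\mu_t=\min(t/s_0,\,1/t),\qquad L_t=1+c_0\log\mu_t,\qquad\nu_t=s_0\mu_t^{-1/8}.$$

At scale $t$ we use $L=L_t$, including in $e_t$ and $\omega_t$. Choose $c_0\in(0,1]$ so that the factors $e^{CL_t}$ in Lemmas 2 and 3 are $O(\mu_t^{1/16})$. Note that $\sum_{t\ge s_0}\mu_t^{-1/8}\le C$.

Since $n^{-1/2}=s_0^{d/3}$ and $d\ge3$, we have

$$tn^{-1/2}\le s_0t,\qquad t^{1-d/2}n^{-3/4}=s_0(s_0/t)^{d/2-1},\qquad t^{1-d/4}n^{-1/2}\le s_0t^{1/4}.\tag{14}$$

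Each of these quantities is at most $s_0\mu_t^{-1/4}$.

Condition on $\zeta$ and apply Chebyshev's inequality at every scale. With probability at least $1-\delta/3$, every $\hat A_t$ and $\hat H_t$ differs from its mean by at most $C\mu_t^{1/16}$ times its standard deviation bound. On this event,

$$|\hat A_t-\mathbb E\hat A_t|\le C\nu_t,\qquad|\hat H_t-H_t|\le C\mu_t^{1/8}t/\sqrt n.$$

For a sufficiently large $C_1$, put $\bar H_t=(\hat H_t)_++C_1\mu_t^{1/8}t/\sqrt n$ and

$$U_t'=\hat A_t+C_1(e_t+\nu_t),\qquad U_t''=C_1\Big(\bar H_t+\sqrt{\bar H_t\omega_t}\Big).$$

Lemma 1 gives $A_t'\le B\Delta_t$. Lemmas 2 and 3 and the bounds (14) then give

$$A'_t\le U'_t\le A'_t+C\big(\sqrt{we_t}+e_t+\nu_t\big),\tag{15}$$

$$A'_t\le U''_t\le C\big(\Delta_t+\sqrt{\Delta_t\omega_t}+\nu_t\big).\tag{16}$$

Let $U_t=\min(Bt,U_t',U_t'')$ for $t\ge s_0$, and $U_t=Bt$ for $t<s_0$. The certificate is $U=J^{-1}\sum_tU_t$. It does not use $w$, and (6) gives $U\ge W^{(1+\eta)}$.

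**Size of the certificate.** By (6), it remains to bound $E=\sum_t(U_t-A_t')$. The scales $t<s$ contribute at most $Cs$, and $\sum\nu_t\le Cs_0\le Cs$.

The function $\log\mu_t$ is 1-Lipschitz in $\log t$. So $L_s\le L_t(1+\log(t/s))$ for $t\ge s$, and

$$e_t\le Ce_s(s/t)^{3/2}.\tag{17}$$

Moreover, $s\le n^{-1/d}$ implies $\mu_s=s/s_0$. Thus $L_s\asymp\log(es/s_0)$.

Suppose first that $s=r(n)$. Then $L_s\asymp\log n$ and $e_s\le Cs$. Equations (15) and (17) give $E\le C(s+\sqrt{ws})\le\gamma w+Cs$.

Suppose next that $s<r(n)$. Then (12) gives $we_s\le Cs^2$ and $w\le Cs$. By (17),

$$\sum_{t\ge s}\sqrt{w\omega_t}\le C\big(\sqrt{we_s}+(ws\cdot we_s)^{1/4}\big)\le Cs.$$

At scales with $e_t\le w$, use (15) and $e_t\le\sqrt{we_t}\le\sqrt{w\omega_t}$. Their total contribution is at most $Cs$.

At scales with $e_t>w$, use (16). By (13) and Jensen's inequality,

$$\mathbb E_\zeta\big(\Delta_t+\sqrt{\Delta_t\omega_t}\big)\le C\big(w+\sqrt{w\omega_t}\big)\le C\sqrt{w\omega_t}.$$

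Markov's inequality bounds their total by $Cs$, except with probability $\delta/3$.

In both cases $U\le(1+2\gamma)w+Cs$. For large $n$, Poisson sampling fails with probability at most $\delta/3$. This proves Theorem 2. ∎

### A.5 Proof of Theorem 3

Both parts use the same pair of distributions on the half-line.

**Lemma 4.** *Fix an integer $k\ge2$. Let $L$ be zero or an integer at least 2, and let $0<\kappa\le1/(30k\max(L,1))$. There are probability measures $\pi_0,\pi_1$ on $[0,\infty)$ with the following properties, where $C$ depends only on $k$.*

1. *In total variation, $\pi_0$ is within $C\kappa L$ of $\delta_\kappa$, and $\pi_1$ is within $C\kappa L$ of $\pi_*=(1-\frac1k)\delta_0+\frac1k\delta_{k\kappa}$.*
2. *Their means agree, their second moments are at most $C\kappa^2$, and $\int|x-\kappa|\,d\pi_0\le C\kappa^2L$.*
3. *For every $j\ge0$,*
$$\Big|\int e^{-x}\frac{x^j}{j!}\,d(\pi_1-\pi_0)\Big|\le C\kappa^2e^{-L}2^{-j}.$$

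**Proof.** Suppose $L\ge2$, and let $H=[1/(30L),L/30]$. The point $k\kappa$ lies between 0 and the left endpoint of $H$. By the extremal growth property of Chebyshev polynomials, every polynomial $q$ of degree at most $L$ satisfies

$$|q(k\kappa)|\le T_L\Big(\frac{L^2+1}{L^2-1}\Big)\max_H|q|\le\Big(\frac{L+1}{L-1}\Big)^L\max_H|q|\le9\max_H|q|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mathfrak m$ on $H$, of norm at most 9, with $\int q\,d\mathfrak m=q(k\kappa)$ for all such $q$.

The second divided difference at $0,\kappa,x$ is represented by

$$\tau_x=\frac{\delta_0}{\kappa x}-\frac{\delta_\kappa}{\kappa(x-\kappa)}+\frac{\delta_x}{x(x-\kappa)}.$$

Put

$$\sigma_0=(k-1)\kappa^2\tau_{k\kappa}=\pi_*-\delta_\kappa,\qquad\sigma_1=(k-1)\kappa^2\int\tau_x\,d\mathfrak m(x).$$

Both measures annihilate affine functions. They agree on every polynomial $\varphi$ of degree at most $L+2$, because $x\mapsto\tau_x(\varphi)$ is then a polynomial of degree at most $L$.

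Since $x\ge2\kappa$ on $H$, the formula for $\tau_x$ gives

$$\|\sigma_1\|\le C\kappa L,\qquad\int x\,d|\sigma_1|\le C\kappa^2L,\qquad\int x^2\,d|\sigma_1|\le C\kappa^2.$$

Let $\pi_0$ and $\pi_1$ be the normalizations of $\delta_\kappa+\sigma_1^+$ and $\pi_*+\sigma_1^-$. These two measures have the same total mass, which is at least 1. Parts 1 and 2 follow.

The moments of $\pi_0,\pi_1$ agree through order $L+2$. Both are supported in $[0,L/30]$, so their moments of order $i>L+2$ differ by at most $C\kappa^2(L/30)^i$. For complex $|z|=2$,

$$\Big|\int e^{x(z-1)}\,d(\pi_1-\pi_0)\Big|\le C\kappa^2\sum_{i>L+2}\frac{(L/10)^i}{i!}\le C\kappa^2\sum_{i>L+2}(e/10)^i\le C\kappa^2e^{-L}.$$

Cauchy's coefficient estimate gives part 3.

For $L=0$, take $\pi_0=\delta_\kappa$ and $\pi_1=\pi_*$. Their means agree, so the last integral is $O(\kappa^2)$, and the same conclusion holds. ∎

**The two-prior argument.** Let $U$ be a $\lambda'$-certificate with confidence $0.9$. Suppose two priors on $(P,Q)$ satisfy the following conditions.

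- Their data laws are within total variation $0.1$.
- Under prior 1, $W^{(\lambda')}\ge u$ with probability at least $0.95$.
- Under prior 0, $(P,Q)$ lies in a set $\mathcal E$ with probability at least $0.95$.

Then $\Pr_1(U\ge u)\ge0.85$, so $\Pr_0(U\ge u,\ (P,Q)\in\mathcal E)\ge0.7$. Some pair in $\mathcal E$ therefore has $\Pr(U\ge u)\ge1/2$.

We will compare Poisson counts. Listing their points in random order produces independent samples from the normalized intensities, provided there are enough points. Below, $\epsilon>0$ is a small constant chosen last, and the constants $c,C$ do not depend on it. The sample sizes are large in terms of $\epsilon$.

**Proof of (a).** Put $k=\lceil16\Lambda\rceil$, $L=\lceil\log m\rceil$ and $\kappa=\epsilon/L$. Let $N$ be the least power of $2^d$ with $N\kappa\ge8m$. Divide the cube into $N$ cells of side

$$s'=N^{-1/d}\asymp\epsilon^{1/d}r(m).$$

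Let $R_0$ be uniform on their centers. Under prior $\iota\in\{0,1\}$, give the centers independent weights $X_i\sim\pi_\iota$. Let $R$ be the normalized weighted measure, with $R=R_0$ if all weights vanish. By Lemma 4 and Chebyshev's inequality, $\sum X_i\in[N\kappa/2,2N\kappa]$ with probability $1-o(1)$.

Let $o$ be a corner of the cube, and define

$$(P,Q)=\begin{cases}\big(\lambda^{-1}R_0+(1-\lambda^{-1})\delta_o,\ R\big)&\text{if }m=n_2,\\[2pt] \big(\lambda^{-1}R+(1-\lambda^{-1})\delta_o,\ R_0\big)&\text{otherwise.}\end{cases}$$

*The data laws are close.* With probability $1-o(1)$, uniformly in $\lambda$, the data can be simulated from $2m$ draws from $R$. Independent $\operatorname{Poisson}(X_i)$ counts supply that many draws with probability $1-o(1)$. By Lemma 4, the two laws of these counts are within total variation $CN\kappa^2e^{-L}\le C\kappa=o(1)$.

*Prior 0.* In both cases $W^{(\lambda)}\le W_1(R,R_0)$. Let $\bar\kappa=\mathbb EX_i\asymp\kappa$. For any set $S$ of centers, Lemma 4 gives

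$$\mathbb E\Big|\sum_{i\in S}(X_i-\bar\kappa)\Big|\le C\bar\kappa|S|\min(\epsilon,|S|^{-1/2}).$$

Normalizing a nonnegative vector at most doubles its $\ell_1$ distance from a probability vector. So the histograms of $R$ and $R_0$ at side $2^js'$ have expected $\ell_1$ distance at most $C\min(\epsilon,2^{-jd/2})$.

Matching mass successively along the dyadic tree bounds $W_1$ by a constant times the sum of these distances, each weighted by its side length. Since $d\ge3$,

$$\mathbb EW_1(R,R_0)\le Cs'\sum_{j\ge0}2^j\min(\epsilon,2^{-3j/2})\le C\epsilon^{1/3}s'.$$

Thus $W^{(\lambda)}\le C\epsilon^{1/3}s'$ with probability at least $0.95$.

*Prior 1.* If $m=n_2$, let $S$ consist of the centers with weight $k\kappa$. With probability $1-o(1)$, we have $N/(2k)\le|S|\le2N/k$, and hence $Q(S)\ge1/4$ and $\Lambda\lambda P(S)\le1/8$.

Otherwise, let $S$ consist of the centers with weight zero. With probability $1-o(1)$, $Q(S)\ge1/2$ and $P(S)=0$.

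For a small $c$, the function $g=(cs'-\operatorname{dist}(\cdot,S))_+$ vanishes at $o$ and at all centers outside $S$. Proposition 1 gives $W^{(\Lambda\lambda)}\ge cs'/8$.

Choose $\epsilon$ small enough that also $\Lambda C\epsilon^{1/3}\le c/16$. The two-prior argument proves (a).

**Proof of (b).** Take $s$ from (12), and put $k=2$ and $\kappa=\epsilon ns^d$. Let $L=0$ if $s=s_0$, and $L=\lceil d\log(es/s_0)\rceil$ otherwise. Since $s\le r(n)$, we have $\kappa\max(L,1)\le C\epsilon$, so Lemma 4 applies.

Put $N=\lceil8n/\kappa\rceil$ and $s'=N^{-1/d}\asymp\epsilon^{1/d}s$. Choose $N$ pairs of sites in the cube. Distinct sites are at least $cs'$ apart, and the two sites of a pair are at most $Cs'$ apart.

Under prior $\iota$, draw $(a,b)$ independently for each pair:

- with probability $1-\kappa$, set $a=\kappa$ and draw $b\sim\pi_\iota$;
- with probability $\kappa$, set $a=b=Y$, where $Y$ is exponential with mean 1.

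Let $T=\sum(a+b)$. On each pair, $P$ has masses $(a,b)/T$ and $Q$ has masses $(b,a)/T$. Under either prior, $T\ge N\kappa/2\ge4n$ with probability $1-o(1)$. By Markov's inequality, $T\le CN\kappa$ with probability at least $0.99$.

*The data laws are close.* Observe Poisson samples with intensities $TP/2$ and $TQ/2$. Each contains at least $n$ points with probability $1-o(1)$.

For each pair of sites, add the two counts with mean $a/2$, and add the two with mean $b/2$. Given these sums, the original counts are fair binomial splits. It therefore suffices to compare the laws $M_0,M_1$ of the sums. The exponential component gives

$$M_0(i,j)\ge\kappa\int_0^\infty e^{-3y}\frac{y^{i+j}}{i!\,j!}\,dy\ge\kappa\,3^{-i-j-1}.$$

Lemma 4 gives

$$|M_1(i,j)-M_0(i,j)|\le C\,\frac{\kappa^i}{i!}\,\kappa^2e^{-L}2^{-j}.$$

Hence $\chi^2(M_1\|M_0)\le C\kappa^3e^{-2L}$, and

$$N\chi^2(M_1\|M_0)\le Cn\kappa^2e^{-2L}=C\epsilon^2(s/s_0)^{2d}e^{-2L}\le C\epsilon^2.$$

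Since $1+\chi^2$ is multiplicative over products, the data laws are within total variation $C\epsilon+o(1)$.

*Prior 0.* Transport within the pairs gives $W_1\le Cs'\sum|a-b|/T$. By Lemma 4 and Markov's inequality, with probability at least $0.95$,

$$W_1\le Cs'\kappa L\le C\epsilon s'.$$

If $s=s_0$, then $L=0$ and $W_1=0$. Otherwise (12) gives $ns^{d+1}\log(es/s_0)\le w$, so $W_1\le C\epsilon w$. In both cases $W_1\le w$ for small $\epsilon$.

*Prior 1.* With probability $1-o(1)$, at least $N/4$ pairs have $(a,b)=(\kappa,0)$. Each such pair places target mass $\kappa/T$ at a site with no source mass. Take $g=\operatorname{dist}(\cdot,\operatorname{supp}P)$. With probability at least $0.95$, for every $\lambda$,

$$W^{(\lambda)}\ge Qg\ge cs'N\kappa/T\ge cs'.$$

Choose $\epsilon$ small enough that also $\Lambda C\epsilon\le c/2$. The two-prior argument and $s\asymp\rho_n(w)$ prove (b). ∎
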